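\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\rt}{\top}
\newcommand{\e}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\hA}{\widehat A}

\begin{document}

\title{\bf Structured Condition Numbers of the Tikhonov Regularization
Problem: A Short Proof without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} A short proof is given of the formulas of Diao, Wei and Qiao
for the structured mixed, componentwise and normwise condition numbers of
$Mx_\lambda\neq0$, where $x_\lambda$ is the unique Tikhonov regularized
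solution, the coefficient matrix has a linear structure, and the
regularization term is held fixed. One subtraction of normal equations
expresses the change in $Mx_\lambda$ exactly as a matrix times the change in
the data. Since this matrix is continuous, one limit gives all three
formulas. The proof needs no derivative, series expansion or Kronecker
product, and it quotes no general theorem on condition numbers. It applies
equally to Vandermonde and Cauchy matrices. For Toeplitz and Hankel matrices
with their standard bases, we also remove a factor $\sqrt2$ from the bound of
Diao, Wei and Qiao that compares the structured and unstructured normwise
condition numbers.
\end{quote}

{\small {\bf Keywords:} Tikhonov regularization, structured perturbation,
condition number, normal equations, exact perturbation identity.

{\bf AMS Subject Classification:} 15A12, 65F22, 65F35.}

\section{Introduction}

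Given $A\in\R^{m\times n}$, $L\in\R^{p\times n}$, $b\in\R^m$ and $\lambda>0$,
consider the Tikhonov regularization problem
\begin{equation}\label{tik}
\min_x\left\{\|Ax-b\|_2^2+\lambda^2\|Lx\|_2^2\right\}.
\end{equation}
Throughout, the stacked matrix $[A;L]$ has rank $n$. The minimizer is then
unique and equals
\[
x_\lambda=P(A,\lambda)A^\rt b,\qquad\text{where}\qquad
P(X,\lambda)=\left(X^\rt X+\lambda^2L^\rt L\right)^{-1}.
\]
In terms of the residual $r_\lambda=b-Ax_\lambda$, the normal equations are
\begin{equation}\label{normal}
A^\rt r_\lambda=\lambda^2L^\rt Lx_\lambda .
\end{equation}

Hansen \cite{Hansen} gave perturbation bounds for \eqref{tik}, and Chu et
al.\ \cite{CLTW} found its unstructured normwise, mixed and componentwise
condition numbers. Structured condition numbers were studied for linear
systems in \cite{BH,GK,HH} and for least squares problems in \cite{AK2,CD}.
Diao, Wei and Qiao \cite{DWQ} determined them for a linear function
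$Mx_\lambda$ of the solution of \eqref{tik}. Their main theorem
\cite[Theorem 1]{DWQ} covers every linear structure, and they treat
Vandermonde and Cauchy matrices separately. (We use the numbering of the arXiv
version.) Meng and Zheng \cite{MZ} also obtained condition numbers of
\eqref{tik} for these structures. Li and Wang \cite{LW} and Ahmad and Khatun
\cite{AK1} derived such formulas for indefinite least squares problems and
for saddle point systems, respectively.

The arguments in \cite{AK1,DWQ,LW} linearize the solution map, write its
Fr\'echet derivative as a matrix by means of Kronecker products, and invoke a
general theorem that converts the derivative into a condition number. In
\cite{DWQ} the linearization comes from a Neumann expansion, and the general
theorem is that of Gohberg and Koltracht \cite{GK}. The shortest variant known
to us differentiates the normal equations, as is done for least squares in
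\cite[\S5.3]{GVL}. It still has to establish differentiability, compute the
derivative, and appeal to \cite{GK} to dispose of the remainder and evaluate
the worst case.

In this paper we prove \cite[Theorem 1]{DWQ} in full, directly from the
definitions and without linearizing. Subtracting the two systems of normal
equations gives
\[
M\Delta x=J(A+\Delta A)\,[\Delta a;\Delta b]
\]
exactly, where $a$ is the vector of parameters of $A$ and $J$ is an explicit
continuous matrix function. The size $\e$ of the perturbation then cancels
from the quotient that defines each condition number, and the limit is a
weighted norm of $J(A)$. The whole argument consists of Lemma~\ref{lem:exact}
and the proof of Theorem~\ref{thm:main}. Its only prerequisites are the
continuity of matrix inversion and the row sum formula for the infinity norm.

The formulas are those of \cite{DWQ}, and the ingredients of the proof are
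classical. Lemma~\ref{lem:exact} is one step of iterative refinement for the
perturbed problem, started at $x_\lambda$. It is also what Wedin's
decomposition \cite[Theorem 2.1]{Wedin} gives for the matrices $[A;\lambda L]$
and $[A+\Delta A;\lambda L]$. Writing an increment as a continuous matrix times
the increment of the argument is Carath\'eodory's approach to differentiation
\cite{AD}. Diagonal weights were used to unify the three condition numbers by
Li and Wang \cite{LW}. Our contribution is to combine these so that the exact
identity does the work of both the derivative computation and the theorem of
\cite{GK}.

Absolute values and inequalities between arrays are entrywise. A semicolon
stacks blocks and a comma juxtaposes them. We write $e_i$ for a coordinate
vector and $\Diag(z)$ for the diagonal matrix with diagonal $z$. The quotient
of two vectors is $y/z=\Diag(z)^\dagger y$, so an entry with zero denominator
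is set to zero. The matrix norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the
induced ones, and $\|\cdot\|_F$ is the Frobenius norm.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:lin} contains
the proof and the comparison with unstructured perturbations.
Section~\ref{sec:nonlin} extends the proof to nonlinear structures,
Section~\ref{sec:ex} works out an example, and Section~\ref{sec:end}
concludes.

\section{Preliminaries}\label{sec:pre}

Let a class $\mathcal S$ of matrices be parametrized by a map $g$, and let
$A=g(a)$ with $a\in\R^k$. We collect the data in $d=[a;b]$. A perturbation
$\Delta d=[\Delta a;\Delta b]$ replaces $A$ and $b$ by
\[
\hA=A+\Delta A=g(a+\Delta a)\qquad\text{and}\qquad b+\Delta b,
\]
and leaves $L$ and $\lambda$ unchanged. The new solution is denoted by
$x_\lambda+\Delta x$. By Cramer's rule, $P(X,\lambda)$ exists and is continuous
for $X$ near $A$, so $\Delta x$ is defined whenever $\Delta A$ is small.

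Fix $M\in\R^{l\times n}$ with $Mx_\lambda\neq0$. As in \cite{DWQ}, the
structured mixed, componentwise and normwise condition numbers are
\begin{align*}
m^\reg_{\mathcal S}(A,b)&=\lim_{\e\to0^+}\ \sup_{|\Delta d|\le\e|d|}\
\frac{\|M\Delta x\|_\infty}{\e\|Mx_\lambda\|_\infty},\\
c^\reg_{\mathcal S}(A,b)&=\lim_{\e\to0^+}\ \sup_{|\Delta d|\le\e|d|}\
\frac1\e\left\|\frac{M\Delta x}{Mx_\lambda}\right\|_\infty,\\
\kappa^\reg_{\mathcal S}(A,b)&=\lim_{\e\to0^+}\ \sup_{\|\Delta d\|_2\le\e\|d\|_2}\
\frac{\|M\Delta x\|_2}{\e\|Mx_\lambda\|_2}.
\end{align*}
The existence of the limits is part of what we prove. The number
$c^\reg_{\mathcal S}$ is usually considered only when $Mx_\lambda$ has no zero
entry; with our convention such entries are ignored. We drop the subscript
$\mathcal S$ in the unstructured case, where $a=\mathsf{vec}(A)$ stacks the
columns of $A$ and hence $\|d\|_2=\|[A,b]\|_F$.

\begin{remark}
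One may instead divide by the actual relative size of $\Delta d\neq0$, as in
\cite{GK}. If $q(\e)$ is one of the suprema above, this replaces $q(\e)$ by
$\sup_{0<\delta\le\e}q(\delta)$, which has the same limit.
\end{remark}

\section{Linear Structures}\label{sec:lin}

Let $\LL$ be a subspace of $\R^{m\times n}$ with basis $S_1,\dots,S_k$, and let
$g(a)=\sum_{i=1}^ka_iS_i$.

\subsection{Condition numbers}

\begin{lemma}\label{lem:exact}
For any $\Delta A$ and $\Delta b$ such that $\rank[\hA;L]=n$,
\[
\Delta x=P(\hA,\lambda)\left(\Delta A^\rt r_\lambda
+\hA^\rt(\Delta b-\Delta A\,x_\lambda)\right).
\]
\end{lemma}

\begin{proof}
The perturbed normal equations and then \eqref{normal} give
\begin{align*}
(\hA^\rt\hA+\lambda^2L^\rt L)\Delta x
&=\hA^\rt(b+\Delta b-\hA x_\lambda)-\lambda^2L^\rt Lx_\lambda\\
&=\hA^\rt(r_\lambda+\Delta b-\Delta A\,x_\lambda)-A^\rt r_\lambda ,
\end{align*}
and $\hA^\rt r_\lambda-A^\rt r_\lambda=\Delta A^\rt r_\lambda$.
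\end{proof}

\begin{theorem}[{\cite[Theorem 1]{DWQ}}]\label{thm:main}
Let $A=\sum_{i=1}^ka_iS_i$, $\lambda>0$, $\rank[A;L]=n$ and $Mx_\lambda\ne0$.
Let $K\in\R^{n\times k}$ have the columns
\begin{equation}\label{K}
Ke_i=S_i^\rt r_\lambda-A^\rt S_ix_\lambda ,
\end{equation}
and put
\begin{equation}\label{s}
s=\sum_{i=1}^k|a_i|\,\bigl|MP(A,\lambda)Ke_i\bigr|
+\bigl|MP(A,\lambda)A^\rt\bigr|\,|b| .
\end{equation}
Then
\begin{equation}\label{formulas}
\begin{gathered}
m^\reg_\LL(A,b)=\frac{\|s\|_\infty}{\|Mx_\lambda\|_\infty},\qquad
c^\reg_\LL(A,b)=\left\|\frac{s}{Mx_\lambda}\right\|_\infty,\\
\kappa^\reg_\LL(A,b)=
\frac{\bigl\|MP(A,\lambda)[K,A^\rt]\bigr\|_2\,\|[a;b]\|_2}{\|Mx_\lambda\|_2}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Keep $x_\lambda$ and $r_\lambda$ fixed, and for $X$ near $A$ set
\[
J(X)=MP(X,\lambda)\left[S_1^\rt r_\lambda-X^\rt S_1x_\lambda,\ \dots,\
S_k^\rt r_\lambda-X^\rt S_kx_\lambda,\ X^\rt\right].
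\]
This function is continuous. Since $\Delta A=\sum_i\Delta a_iS_i$,
Lemma~\ref{lem:exact} says that
\begin{equation}\label{secant}
M\Delta x=J(\hA)\,\Delta d .
\end{equation}
Choose a norm and two diagonal matrices according to the condition number:
\[
\begin{array}{c|ccc}
 & \|\cdot\| & W & N\\ \hline
m^\reg_\LL & \|\cdot\|_\infty & \Diag(d) & I/\|Mx_\lambda\|_\infty\\[2pt]
c^\reg_\LL & \|\cdot\|_\infty & \Diag(d) & \Diag(Mx_\lambda)^\dagger\\[2pt]
\kappa^\reg_\LL & \|\cdot\|_2 & \|d\|_2I & I/\|Mx_\lambda\|_2
\end{array}
\]
In each case the admissible perturbations are exactly the vectors
$\Delta d=\e W\xi$ with $\|\xi\|\le1$. By \eqref{secant}, the quantity to be
maximized is
\[
\e^{-1}\|NM\Delta x\|=\|NJ(\hA)W\xi\| .
\]
It differs from $\|NJ(A)W\xi\|$ by at most $\|N(J(\hA)-J(A))W\|$. As $\e\to0$,
we have $\hA\to A$ uniformly in $\xi$, so this bound tends to zero uniformly
in $\xi$. The condition number therefore exists and equals
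\[
\sup_{\|\xi\|\le1}\|NJ(A)W\xi\|=\|NJ(A)W\|,\qquad
J(A)=MP(A,\lambda)[K,A^\rt].
\]
For the $2$-norm this is the third formula. The infinity norm is the largest
absolute row sum, and the absolute row sums of $NJ(A)\Diag(d)$ form the vector
$|N|\,|J(A)|\,|d|=|N|s$. This gives the first two formulas.
\end{proof}

\begin{remark}
The standing assumptions $\rank L=p\le n\le m$ and $l\le n$ of \cite{DWQ} were
not used, and $a$ and $b$ may have zero entries. It also follows from
\eqref{secant} that $J(A)$ is the Fr\'echet derivative of $d\mapsto Mx_\lambda$.
Thus \cite[Lemma 3]{DWQ} is a by-product of the proof.
\end{remark}

\subsection{Comparison with unstructured perturbations}

The unstructured formulas are a special case. The Kronecker product serves
here only to display the result.

\begin{theorem}[{\cite{CLTW} for $M=I_n$; \cite[Theorem 2]{DWQ}}]
\label{thm:unstr}
If $\rank[A;L]=n$ and $Mx_\lambda\neq0$, then $m^\reg(A,b)$, $c^\reg(A,b)$ and
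$\kappa^\reg(A,b)$ are given by \eqref{s} and \eqref{formulas} with
$a=\mathsf{vec}(A)$ and
$K=I_n\otimes r_\lambda^\rt-x_\lambda^\rt\otimes A^\rt$.
\end{theorem}

\begin{proof}
For the basis matrix $e_ie_j^\rt$, the column \eqref{K} is
$(r_\lambda)_ie_j-(x_\lambda)_jA^\rt e_i$. This is column $(j-1)m+i$ of the
stated matrix.
\end{proof}

To compare structured and unstructured condition numbers it suffices to compare
the sets of admissible perturbations, as Li and Wang observed in their setting
\cite[Remark 4.2]{LW}.

\begin{proposition}\label{prop:comp}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[\rm(i)] If $|A|=\sum_i|a_i||S_i|$, then
$m^\reg_\LL(A,b)\le m^\reg(A,b)$ and $c^\reg_\LL(A,b)\le c^\reg(A,b)$.
\item[\rm(ii)] If the $S_i$ have entries in $\{0,1\}$ and pairwise disjoint
supports, then
\[
\kappa^\reg_\LL(A,b)\le\beta\,\kappa^\reg(A,b),\qquad
\beta=\max_i\|S_i\|_F .
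\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $|\Delta a|\le\e|a|$, then
$|\Delta A|\le\e\sum_i|a_i||S_i|=\e|A|$. Each structured supremum is thus taken
over a subset of the perturbations in the unstructured one.

(ii) Here $\|g(z)\|_F^2=\sum_iz_i^2\|S_i\|_F^2$ and $1\le\|S_i\|_F\le\beta$.
Hence $\|\Delta d\|_2\le\e\|d\|_2$ implies
\[
\|[\Delta A,\Delta b]\|_F\le\beta\|\Delta d\|_2\le\beta\e\|d\|_2
\le\beta\e\|[A,b]\|_F .
\]
So the structured supremum at level $\e$ is at most $\beta$ times the
unstructured supremum at level $\beta\e$. Let $\e\to0$.
\end{proof}

\begin{remark}
The standard bases of the Toeplitz, symmetric Toeplitz and Hankel matrices
satisfy both hypotheses. Part (i) is in \cite[Proposition 1]{DWQ}, where the
normwise bound for Toeplitz and Hankel matrices has $\sqrt2\,\beta$ in place of
$\beta$.
\end{remark}

\section{Nonlinear Structures}\label{sec:nonlin}

Linearity entered the proof of Theorem~\ref{thm:main} only through the equation
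$\Delta A=\sum_i\Delta a_iS_i$. Divided differences can take its place.

\begin{lemma}\label{lem:nonlin}
Let $A=g(a)$, $\rank[A;L]=n$ and $Mx_\lambda\ne0$. Suppose that for small
$\Delta a$
\[
g(a+\Delta a)-g(a)=\sum_{i=1}^k\Delta a_i\widehat S_i ,
\]
where the matrices $\widehat S_i$ may depend on $\Delta a$ and tend to limits
$S_i$ as $\Delta a\to0$. Then the structured condition numbers are given by
\eqref{K}--\eqref{formulas} with these $S_i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exact}, $M\Delta x=\widehat J\Delta d$, where $\widehat J$ is
$J(\hA)$ with each $S_i$ replaced by $\widehat S_i$. As $\Delta a\to0$, we have
$\hA\to A$ and $\widehat J\to J(A)$. The proof of Theorem~\ref{thm:main} now
applies with $\widehat J$ in place of $J(\hA)$.
\end{proof}

\subsection{Vandermonde matrices}

Let $V=[a_j^i]$ with $0\le i\le m-1$ and $1\le j\le n$. Let
$V_1=[ia_j^{i-1}]$, the row $i=0$ being zero.

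\begin{theorem}[{\cite[Theorem 3]{DWQ}}]\label{thm:vdm}
If $\rank[V;L]=n$ and $Mx_\lambda\ne0$, then the Vandermonde structured
condition numbers are given by \eqref{s} and \eqref{formulas} with $A=V$ and
\[
K=\Diag(V_1^\rt r_\lambda)-V^\rt V_1\Diag(x_\lambda).
\]
\end{theorem}

\begin{proof}
Write $\widehat a=a+\Delta a$ and
$\widehat V_1=\bigl[\sum_{q=0}^{i-1}\widehat a_j^{\,q}a_j^{i-1-q}\bigr]$.
Factoring $\widehat a_j^{\,i}-a_j^i$ gives
$\Delta V=\widehat V_1\Diag(\Delta a)$, and $\widehat V_1\to V_1$. So
Lemma~\ref{lem:nonlin} applies with $S_j=V_1e_je_j^\rt$, for which \eqref{K}
is $(V_1^\rt r_\lambda)_je_j-(x_\lambda)_jV^\rt V_1e_j$.
\end{proof}

\subsection{Cauchy matrices}

Let $C=[c_{ij}]$ with $c_{ij}=1/(u_i-v_j)$, where $u\in\R^m$, $v\in\R^n$ and
$u_i\ne v_j$ for all $i,j$. Put $a=[u;v]$ and $C_1=[c_{ij}^2]$.

\begin{theorem}[{\cite[Theorem 4]{DWQ}}]\label{thm:cauchy}
If $\rank[C;L]=n$ and $Mx_\lambda\ne0$, then the Cauchy structured condition
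numbers are given by \eqref{s} and \eqref{formulas} with $A=C$ and
\[
K=\left[C^\rt\Diag(C_1x_\lambda)-C_1^\rt\Diag(r_\lambda),\ \
\Diag(C_1^\rt r_\lambda)-C^\rt C_1\Diag(x_\lambda)\right].
\]
\end{theorem}

\begin{proof}
The perturbed entries satisfy
$\widehat c_{ij}-c_{ij}=(\Delta v_j-\Delta u_i)\widehat c_{ij}c_{ij}$. Thus
\[
\Delta C=\widehat C_1\Diag(\Delta v)-\Diag(\Delta u)\widehat C_1,\qquad
\widehat C_1=[\widehat c_{ij}c_{ij}]\to C_1 .
\]
Lemma~\ref{lem:nonlin} applies with the matrix $-e_ie_i^\rt C_1$ for the
parameter $u_i$ and the matrix $C_1e_je_j^\rt$ for $v_j$. Substituting them in
\eqref{K} gives the columns of the first and second block, respectively.
\end{proof}

\begin{remark}
The matrix $[C_u,C_v]$ of \cite{DWQ} is our $-K$, and this sign has no effect
on \eqref{s} or \eqref{formulas}. We have also corrected two misprints of the
arXiv version: its Theorems 3 and 4 have $\lambda$ for $\lambda^2$ in the
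expression for $x_\lambda$, and its Theorem 3 omits $M$ from the term that
multiplies $|b|$.
\end{remark}

\section{An Example}\label{sec:ex}

We show that the factor $\beta$ in Proposition~\ref{prop:comp}(ii) cannot be
replaced by a constant independent of the dimension. Let $\LL$ be the
$n\times n$ Toeplitz matrices with the standard basis $S_j$, $|j|<n$, so that
$\beta=\sqrt n$. Let $\mathbf e$ be the vector of ones, and take
\[
A=L=I_n,\qquad\lambda^2=2,\qquad b=t\mathbf e\ \ (t>0),\qquad M=\mathbf e^\rt .
\]
Then $P(A,\lambda)=I_n/3$, $x_\lambda=t\mathbf e/3$ and
$r_\lambda=2t\mathbf e/3$. For every matrix $S$,
\[
MP(A,\lambda)(S^\rt r_\lambda-A^\rt Sx_\lambda)=\frac t9\,\mathbf e^\rt S\mathbf e .
\]
The squares of $\mathbf e^\rt S\mathbf e$ sum to
$\sum_{|j|<n}(n-|j|)^2=n(2n^2+1)/3$ over the Toeplitz basis, and to $n^2$ over
the basis $e_ie_j^\rt$. Also $\|MP(A,\lambda)A^\rt\|_2^2=n/9$. By
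Theorems~\ref{thm:main} and~\ref{thm:unstr},
\[
\left(\frac{\kappa^\reg_\LL(A,b)}{\kappa^\reg(A,b)}\right)^2
=\frac{t^2(2n^2+1)/3+9}{nt^2+9}\cdot\frac{1+nt^2}{n+nt^2}
\ \longrightarrow\ \frac{2n^2+1}{3n}\qquad(t\to\infty).
\]
For large $t$ the ratio therefore exceeds $\sqrt{2/3}\,\beta$. In particular,
when perturbations are measured on the parameters, the structured normwise
condition number can be larger than the unstructured one.

\section{Concluding Remarks}\label{sec:end}

The structured condition numbers of \cite{DWQ} follow from the exact identity
\eqref{secant} and the continuity of its matrix. One argument covers the three
ways of measuring errors, and with divided differences it covers the
Vandermonde and Cauchy structures as well. As in \cite{DWQ}, the parameter
$\lambda$ is fixed throughout, so the results do not account for a rule that
chooses $\lambda$ from the perturbed data.

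\end{document}
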